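\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsD}{\boldsymbol{D}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\rat}{\mathcal{R}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cmark}{\checkmark}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{A uniqueness theorem for model free variable importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

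\begin{document}
\maketitle

\begin{abstract}
A model-free variable importance method works from a table of responses and of dissimilarities to a target observation. Integrated gradient cohort Shapley (IGCS) is one such method. It was proposed as a fast substitute for cohort Shapley, and it rests on a chosen soft similarity function and a chosen path. We show that axioms about the table alone force its output. For binary dissimilarities, IGCS is the only symmetric rule that is efficient, additive in the response, continuous, unaffected by independent noise variables, and sees the other variables only through each observation's number of mismatches. These five axioms mention no game, kernel, derivative or path, and none of them can be dropped. For real-valued dissimilarities we replace the last axiom by the requirement that merging two variables not change the importance of a third. Among continuous, monotone, commutative and associative merging operations with identity zero, a rule exists exactly for those that become addition after a change of scale. The rule is then unique, and it has no similarity threshold or bandwidth. For responses that are H\"older continuous at the target, and under a doubling condition, it estimates its population value at the minimax rate, apart from a logarithm in one boundary case. The constants do not depend on the number of variables.
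\end{abstract}

\section{Introduction}

Variable importance has no agreed definition, and so a method is often justified by showing that it alone satisfies some list of axioms. The theorems of \citet{shapley} and \citet{aumann} are used in this way throughout explainable AI. Those theorems take a game as given. An analyst has data and must first build a game from them, and different games give different answers \citep{many}. The uniqueness theorems are silent about that first step.

The issue is most acute for model-free methods, which may use observed predictions or responses but cannot evaluate a model anywhere else. Cohort Shapley (CS), due to \citet{mase}, builds a game by averaging the response over observations that resemble a target. Its defining sum has exponentially many terms. \citet*{hama} made the idea scale to high dimensions. They smoothed the cohort indicators with a product of linear factors and then integrated the gradient of the smoothed mean along the diagonal of a cube. The resulting method, IGCS, performed well in their examples.

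Two questions remain from that work. The first is what justifies IGCS. The argument offered is that it should be near CS in high dimensions, but high dimension alone does not make the two agree (Remark~\ref{rem:gap}), and one could smooth the indicators in many other ways. The second is the drawback named in their conclusion: for a continuous variable, the user has to say how close counts as similar.

We address both questions with axioms that refer only to the data. Three of them are versions of Shapley's efficiency, additivity and dummy axioms, and a fourth is continuity. Symmetry is part of our definition of a rule. The fifth axiom, grouping, says that the importance of a variable does not depend on whether two other variables are reported separately or as one. Let $y$ be the response of a randomly chosen observation, let $D_j\ge0$ be its dissimilarity to the target in variable $j$, and let $M=\sum_jD_j$. If dissimilarities add when variables are merged, then exactly one rule satisfies the axioms. It is
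\begin{align}\label{eq:psi}
\psi_j=-\int_0^\infty \cov_s(y,D_j)\rd s,
\end{align}
where $\cov_s$ is covariance after the observations are reweighted in proportion to $e^{-sM}$. For binary dissimilarities, \eqref{eq:psi} is IGCS.

The additivity of dissimilarities need not be assumed. Within a broad class of merging operations, the axioms are either contradictory or they make the operation additive in some scale. The exponential kernel, the equal treatment of all variables along the path, and the integral over bandwidths are therefore conclusions of the theorem. Because \eqref{eq:psi} integrates over every bandwidth, it applies to continuous variables without a threshold. The user still chooses the dissimilarities, including their relative units.

The paper proceeds as follows. Section~\ref{sec:rel} describes earlier characterizations and the ideas that we borrow. Section~\ref{sec:not} gives notation and the axioms. Section~\ref{sec:binary} proves uniqueness for binary dissimilarities. The proof turns an unknown rule into a linear functional on rational functions and identifies that functional by moving poles around the complex plane. Section~\ref{sec:graded} treats real-valued dissimilarities and general merging operations. Section~\ref{sec:pop} studies \eqref{eq:psi} on populations. It relates the rule to Shapley value and to ordinary integrated gradients, and finds its rate of convergence under H\"older and doubling conditions. Section~\ref{sec:conc} concludes, and an appendix proves the matching lower bound.

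\section{Related Works}\label{sec:rel}

The Aumann--Shapley method has several characterizations in cost sharing. \citet{billera} and \citet{mirman} use axioms about rescaling and aggregating goods, and \citet{friedman} compare it with rival methods. Our grouping axiom is modeled on the immunity to merging and splitting in \citet{sprumont}. \citet{ig} brought the method to machine learning as integrated gradients (IG), and \citet{lundstrom} prove four characterizations of it in that setting. \citet{zhang} characterize the attribution along a path that has already been fixed. Each of these results starts from a function that can be evaluated at intermediate inputs. A model-free problem has no such function, so they apply to IGCS only after its soft similarity has been assumed. \citet{hama} give conditions on a function under which IG equals Shapley value. We have not seen a characterization of IGCS itself.

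Other ways to build a game from dependent data use Gaussian kernel weights \citep{aas} or a trained surrogate \citep{frye}. \citet{broeck} show that exact SHAP values under an empirical distribution are \#P-hard to compute. \citet{kumar} discuss how Shapley explanations depend on the way information is divided into features. Scoring a variable from its own column together with an overall distance between observations is an old way to keep the cost linear in the dimension, used for instance in Relief \citep{relief}. Theorem~\ref{thm:binary} is about rules with that structure. Table~\ref{tab:axioms} compares IGCS with five rules that each fail one axiom.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
Axiom & Zero & Quadratic & Proportional & Farthest & CS & IGCS\\
\midrule
Efficiency &        & \cmark & \cmark & \cmark & \cmark & \cmark\\
Additivity & \cmark &        & \cmark & \cmark & \cmark & \cmark\\
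Dummy      & \cmark & \cmark &        & \cmark & \cmark & \cmark\\
Continuity & \cmark & \cmark & \cmark &        & \cmark & \cmark\\
Counting   & \cmark & \cmark & \cmark & \cmark &        & \cmark\\
\bottomrule
\end{tabular}
\caption{\label{tab:axioms}The axioms of Section~\ref{sec:axioms} for six rules on binary problems. The first four rules are defined in Section~\ref{sec:indep}.}
\end{table}

It is known in other settings that good behavior under independence leads to exponential weights. \citet{mu} show that monotone statistics that add over independent sums are mixtures of normalized cumulant generating functions. \citet{boltzmann} characterize Boltzmann weights by working with the semigroup of polynomials with nonnegative coefficients, and we use a similar semigroup. Those papers concern a statistic or a reweighting of one distribution. Our rules are not assumed to be monotone or to arise from any reweighting. The first step of our proof, in which immunity to reallocation yields Cauchy's equation, is a standard device in fair division \citep{ju}.

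\section{Notation, Background and the Axioms}\label{sec:not}

There are observations $i=1,\dots,n$ with responses $y_i\in\real$, which could be predictions $f(\bsx_i)$, outcomes or residuals. The number $D_{ij}\ge0$ measures how far observation $i$ is from the target $\bsx_t$ in variable $j\in[d]=\{1,\dots,d\}$. Observations have weights $p_i\ge0$ summing to one.

We regard this table as the distribution of a random row $(y,\bsD)$. Thus a \emph{problem} is a finitely supported distribution on $\real\times[0,\infty)^d$, for some $d\ge1$, with $\Pr(\bsD=\bszero)>0$. The last condition holds when the target is in the data. A problem is \emph{binary} if $\bsD\in\{0,1\}^d$. That is the setting of \citet{hama}, whose similarity indicator $S_j(\bsx_i)$ is $1-D_{ij}$.

A \emph{rule} $A$ assigns to each problem a vector $(A_1,\dots,A_d)\in\real^d$. We require all rules to be symmetric: permuting the variables permutes the $A_j$ in the same way. We write $A(y,\bsD)$ when the arguments are needed.

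\subsection{CS and IGCS}

For a binary problem, CS is the Shapley value $\phi$ of the game $\nu(u)=\e(y\mid D_j=0\text{ for all }j\in u)$ on sets $u\subseteq[d]$. IGCS extends this game to $\bsz\in[0,1]^d$ by
$$
\nu(\bsz)=\e\Bigl(y\prod_j(1-z_jD_j)\Bigr)\Bigm/\e\Bigl(\prod_j(1-z_jD_j)\Bigr)
$$
and assigns $\int_0^1\partial_j\nu(\alpha\bsone)\rd\alpha$ to variable $j$.

For any problem let $M=\sum_jD_j$ and $\e_s(X)=\e(Xe^{-sM})/\e(e^{-sM})$, and let $\cov_s$ be the corresponding covariance. This defines $\psi$ in \eqref{eq:psi}. In a binary problem, put $1-\alpha=e^{-s}$. The quotient rule gives $\partial_j\nu(\alpha\bsone)=-\cov_s(y,D_j)/(1-\alpha)$, and $\rd s=\rd\alpha/(1-\alpha)$. So IGCS equals $\psi$ there.

\subsection{The Axioms}\label{sec:axioms}

\begin{enumerate}
\item {\bf Efficiency} $\sum_jA_j=\e(y\mid\bsD=\bszero)-\e(y)$.
\item {\bf Additivity} If a table has two responses $y$ and $\tilde y$, then $A(y+\tilde y,\bsD)=A(y,\bsD)+A(\tilde y,\bsD)$.
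\item {\bf Dummy} Appending variables $\tilde\bsD$ that are jointly independent of $(y,\bsD)$, with $\Pr(\tilde\bsD=\bszero)>0$, does not change $A_1,\dots,A_d$.
\item {\bf Continuity} Among problems given by $n\times d$ tables with a fixed set of rows having $\bsD_i=\bszero$, the rule is continuous in the $p_i$, $y_i$ and $D_{ij}$. Weights equal to zero are allowed.
\end{enumerate}
The set of exact matches is held fixed in Axiom 4 because the right side of Axiom 1 can jump when that set changes.

The fifth axiom has two forms. The first uses a commutative and associative operation $\oplus$ that gives the dissimilarity of a merged variable. The second applies to rules that are defined only on binary problems.
\begin{enumerate}
\item[5.] {\bf Grouping} Replacing two variables $k$ and $\ell$ by one variable with dissimilarity $D_k\oplus D_\ell$ does not change $A_j$ for any $j\notin\{k,\ell\}$.
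\item[5$'$.] {\bf Counting} For each $d$, the value $A_j$ depends only on the distribution of $(y,D_j,M)$.
\end{enumerate}
Under grouping, the importance attached to a loan applicant's age is the same whether the address is entered as one field or as several. Grouping implies counting on binary problems, whatever $\oplus$ is, because merging all variables other than $j$ leaves a function of $M-D_j$.

Counting also describes a class of algorithms. Suppose that each row of dissimilarities is reduced to a summary that ignores the order of the variables, and that variable $j$ is scored from the joint distribution of its column, the response and the summary. Any symmetric function of a binary vector is a function of its sum, so such a rule satisfies Axiom 5$'$.

\begin{lemma}\label{lem:exist}
The rule $\psi$ satisfies Axioms 1--4, counting, and grouping with $\oplus=+$. It does not change when $\bsD$ is multiplied by a positive constant.
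\end{lemma}
\begin{proof}
We have
$$
|\cov_s(y,D_j)|\le 2\max_i|y_i|\,\e_s(M)\le\frac{2\max_i|y_i|}{\Pr(M=0)}\sum_{i:M_i>0}M_ie^{-sM_i}.
$$
So the integral converges, and dominated convergence gives continuity. Efficiency holds because the derivative of $\e_s(y)$ is $-\cov_s(y,M)$ and $\e_s(y)\to\e(y\mid M=0)$ as $s\to\infty$. Additivity is clear. Independent variables contribute a factor that cancels from $\e_s$, which gives the dummy axiom. The formula involves only $(y,D_j,M)$, which gives counting and grouping. The last claim follows by rescaling $s$.
\end{proof}

\section{Uniqueness of IGCS}\label{sec:binary}

\begin{theorem}\label{thm:binary}
A rule on binary problems satisfies efficiency, additivity, dummy, continuity and counting if and only if it is IGCS.
\end{theorem}

Lemma~\ref{lem:exist} gives one direction. For the other, we fix a rule $A$ that satisfies the five axioms.

\subsection{Reduction to Rational Functions}

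A binary problem has generating polynomials
$$
Z(w)=\e(w^M),\quad Y(w)=\e(yw^M),\quad G_j(w)=\e(D_jw^M),\quad H_j(w)=\e(yD_jw^M).
$$
Taking $w=e^{-s}$ in \eqref{eq:psi} gives
\begin{align}\label{eq:psiw}
\psi_j=-\int_0^1\Bigl(\frac{H_j}{Z}-\frac YZ\,\frac{G_j}Z\Bigr)\frac{\rd w}{w}.
\end{align}

Let $\cp$ be the set of polynomials $\sum_{k=0}^mZ_kw^k$ with $m\ge1$ and every $Z_k>0$. It is closed under products. For $Z\in\cp$ let $\rat_Z$ be the space of functions $Y/Z$, where $Y$ is a complex polynomial with $\deg Y\le\deg Z$. The union $\rat$ of these spaces is an algebra. We write $\rat^0_Z$ and $\rat^0$ for the members that vanish at $w=0$.

We call a linear functional $\Lambda$ on $\rat^0$ \emph{continuous} if $\Lambda(H/Z)$ is a continuous function of the coefficients of $H$ and $Z$, as $Z$ ranges over the members of $\cp$ of any one degree and $H/Z$ ranges over $\rat_Z^0$.

\begin{lemma}\label{lem:bilinear}
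There are a linear functional $L$ on $\rat^0$ and a bilinear form $Q$ on $\rat\times\rat^0$, both real on real functions, such that
\begin{align}\label{eq:LQ}
A_j=L(H_j/Z)-Q(Y/Z,\,G_j/Z)
\end{align}
for every binary problem with $Z\in\cp$. The functionals $L$ and $Q(r,\cdot)$, for each $r\in\rat$, are continuous.
\end{lemma}
\begin{proof}
By counting and symmetry, $A_j$ is a function of the distribution of $(y,D_j,M)$ that is the same for all $j$. It is also the same for all $d$, because the dummy axiom lets us append columns of zeros.

Fix $Z\in\cp$ of degree $m$ with $Z(1)=1$. Partition the unit interval into sets $\Omega_0,\dots,\Omega_m$ of probabilities $Z_0,\dots,Z_m$ and let $M=k$ on $\Omega_k$. For a simple function $y$ and an event $E\subseteq\{M\ge1\}$, let $B(y,E)$ be the value given to a column $1_E$ in a problem with response $y$ and total $M$. Such a problem exists, since we may take the other columns to be $1\{M-1_E\ge\ell\}$ for $\ell\in[m]$.

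By additivity and continuity, $B$ is linear in $y$. It is also additive in $E$. To see this, take disjoint $E$ and $E'$, and choose columns summing to $M-1_{E\cup E'}$. Complete them either with the two columns $1_E,1_{E'}$ or with the one column $1_{E\cup E'}$. The shared columns get the same values in both problems. Efficiency then gives $B(y,E\cup E')=B(y,E)+B(y,E')$.

Now let $F\subseteq\Omega_k$ and $E\subseteq\Omega_\ell$ with $\ell\ge1$. If $F$ and $E$ are disjoint, then $B(1_F,E)$ depends on them only through $\Pr(F)$ and $\Pr(E)$. It is continuous and additive in each of these. Cutting the sets into pieces of equal probability, and then using continuity, shows that
$$
B(1_F,E)=-b_{k\ell}\Pr(F)\Pr(E)
$$
for a constant $b_{k\ell}$. It follows that $B(1_E,E)+b_{\ell\ell}\Pr(E)^2$ is additive over disjoint subsets of $\Omega_\ell$. It is also a continuous function of $\Pr(E)$, so it equals $a_\ell\Pr(E)$ for a constant $a_\ell$. Splitting off $F\cap E$ shows that $B(1_F,E)=a_\ell\Pr(F\cap E)-b_{k\ell}\Pr(F)\Pr(E)$, whether or not the sets are disjoint. By linearity, for all $y$ and $E$,
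\begin{align}\label{eq:ab}
B(y,E)=\sum_{\ell=1}^ma_\ell\,\e(y1_{E\cap\Omega_\ell})-\sum_{k=0}^m\sum_{\ell=1}^mb_{k\ell}\,\e(y1_{\Omega_k})\Pr(E\cap\Omega_\ell).
\end{align}
The constants $a_\ell$ and $b_{k\ell}$ are continuous in $Z$. Indeed, they can be read off from problems in which $E$ and $F$ are halves of their levels, and only the weights of those tables vary with $Z$.

The expectations and probabilities in \eqref{eq:ab} are the coefficients of the polynomials $H$, $Y$ and $G$ for the column $1_E$. So \eqref{eq:ab} reads $B=L_Z(H/Z)-Q_Z(Y/Z,G/Z)$, for a linear $L_Z$ on $\rat_Z^0$ and a bilinear $Q_Z$ on $\rat_Z\times\rat_Z^0$, which we extend to complex coefficients by linearity. For $Z(1)\ne1$ we use the forms belonging to $Z/Z(1)$. Every real $G$ with $G_0=0$ and $0<G_\ell<Z_\ell$ for $\ell\in[m]$ occurs. Given such a $G$, every real pair $H/Z\in\rat_Z^0$, $Y/Z\in\rat_Z$ occurs, since $y$ can be chosen separately on $E\cap\Omega_\ell$ and $\Omega_\ell\setminus E$.

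Finally, append independent binary variables whose sum has generating polynomial $\tilde Z\in\cp$. This multiplies each of $Z$, $Y$, $G$ and $H$ by $\tilde Z$. By the dummy axiom,
$$
L_{Z\tilde Z}(h)-Q_{Z\tilde Z}(r,g)=L_Z(h)-Q_Z(r,g)
$$
for all real $h\in\rat_Z^0$ and $r\in\rat_Z$ and an open set of real $g\in\rat_Z^0$. Taking $r=0$ and then $h=0$ shows that $L_{Z\tilde Z}$ extends $L_Z$ and $Q_{Z\tilde Z}$ extends $Q_Z$. Any two denominators divide their product, so these forms define one $L$ and one $Q$. Continuity of $L$ follows from that of the $a_\ell$. Continuity of $Q(r,\cdot)$ follows from that of the $b_{k\ell}$, after writing both arguments over the product of their denominators.
\end{proof}

\subsection{Moving the Poles}

The denominators in $\rat$ come from probability distributions, but their roots can lie anywhere in the connected open set $U=\mathbb C\setminus[0,\infty)$. For $\zeta\in U$ and $k\ge1$, let
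$$
e_{\zeta,k}(w)=\frac{w}{(w-\zeta)^k}.
$$
Continuity of a functional at a collision of two poles forces it to be complex differentiable in $\zeta$.

\begin{lemma}\label{lem:holo}
The functions $e_{\zeta,k}$ belong to $\rat^0$ and span it. If $\Lambda$ is a continuous linear functional on $\rat^0$, then $F_k(\zeta)=\Lambda(e_{\zeta,k})$ is holomorphic on $U$, and $F_k'=kF_{k+1}$.
\end{lemma}
\begin{proof}
For large $N$, the polynomial $P_\zeta(w)=(w-\zeta)(w-\bar\zeta)(1+w)^N$ is in $\cp$. This is a case of a theorem of \citet{polya}. Directly, its coefficient of $w^i$ is
$$
\binom{N+2}{i}\Bigl(|x-(1-x)\zeta|^2+O(1/N)\Bigr),\qquad x=\frac i{N+2},
$$
uniformly in $i$, and $x-(1-x)\zeta$ does not vanish on $[0,1]$. Hence $(w-\zeta)^{-k}\in\rat$ and $e_{\zeta,k}\in\rat^0$. If $h\in\rat^0$, then $h(w)/w$ vanishes at infinity and has all its poles in $U$. Its partial fraction expansion writes $h$ as a combination of the $e_{\zeta,k}$.

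For $\eta$ near $\zeta$ we have $P_\eta\in\cp$ with the same $N$. For such $\eta\ne\zeta$,
$$
\frac{e_{\eta,k}-e_{\zeta,k}}{\eta-\zeta}
=\frac{w\sum_{i=0}^{k-1}(w-\zeta)^i(w-\eta)^{k-1-i}}{(w-\zeta)^k(w-\eta)^k}.
$$
Write the right side over the denominator $(P_\zeta P_\eta)^k\in\cp$. That denominator has fixed degree, and all coefficients are continuous in $\eta$, including at $\eta=\zeta$. There the ratio equals $ke_{\zeta,k+1}$. Applying $\Lambda$ and letting $\eta\to\zeta$ in the complex plane completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $r=Y/Z\in\rat$ be real, with $Z(1)=1$, and take a binary problem with these $Y$ and $Z$. Since $\sum_jD_j=M$, we have $\sum_jH_j=wY'$ and $\sum_jG_j=wZ'$. Also $\e(y\mid M=0)=r(0)$ and $\e(y)=r(1)$. Define
$$
g_Z=wZ'/Z\quad\text{and}\quad \Delta(r,g)=L(rg)-Q(r,g).
$$
We sum \eqref{eq:LQ} over $j$ and use $wY'/Z=wr'+rg_Z$. Efficiency then says
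$$
L(wr')+\Delta(r,g_Z)=r(0)-r(1).
$$
The same $r$ can be written with denominator $Z\tilde Z$ for any $\tilde Z\in\cp$, and $g_{Z\tilde Z}=g_Z+g_{\tilde Z}$. Subtracting the two identities, and then taking $\tilde Z=Z$, gives
\begin{align}
\Delta(r,g_{\tilde Z})&=0\quad\text{for all }\tilde Z\in\cp,\label{eq:delta}\\
L(wr')&=r(0)-r(1).\label{eq:exact}
\end{align}
By linearity, both hold for complex $r$ too.

We first show that $\Delta=0$. Fix a real $r$. The functional $\Delta(r,\cdot)$ is continuous, so Lemma~\ref{lem:holo} applies to $F_k(\zeta)=\Delta(r,e_{\zeta,k})$. With $\tilde Z=1+w$, equation \eqref{eq:delta} gives $F_1(-1)=0$. With $\tilde Z=P_\zeta$ it gives
$$
0=F_1(\zeta)+F_1(\bar\zeta)+NF_1(-1)=2\,\mathrm{Re}\,F_1(\zeta).
$$
A holomorphic function on $U$ with zero real part is constant, so $F_1=0$. Differentiating shows that every $F_k$ is zero. Because the $e_{\zeta,k}$ span $\rat^0$, we get $Q(r,g)=L(rg)$ for all $r$ and $g$. Equation \eqref{eq:LQ} becomes
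\begin{align}\label{eq:Lcov}
A_j=L\Bigl(\frac{H_j}Z-\frac YZ\,\frac{G_j}Z\Bigr).
\end{align}

Next we identify $L$. The functional $\Lambda(h)=L(h)+\int_0^1h(w)\rd w/w$ on $\rat^0$ is continuous. By \eqref{eq:exact}, $\Lambda(wr')=0$ for all $r\in\rat$. Taking $r=(w-\zeta)^{-k}$ shows that $\Lambda(e_{\zeta,k+1})=0$ for all $k\ge1$. By Lemma~\ref{lem:holo}, the function $\Lambda(e_{\zeta,1})$ has derivative zero on $U$, so it equals a constant $c$. At $w=\infty$, the function $e_{\zeta,k}$ equals one if $k=1$ and zero otherwise. Therefore $\Lambda(h)=c\,h(\infty)$ for all $h\in\rat^0$. The value at infinity is a ratio of coefficients of top degree, so \eqref{eq:psiw} and \eqref{eq:Lcov} give
\begin{align}\label{eq:far}
A_j=\psi_j+c\,\cov(y,D_j\mid M=\deg Z)\quad\text{whenever }Z\in\cp.
\end{align}

To find $c$, take the three rows $(y,D_1,D_2)=(0,0,0)$, $(1,1,0)$ and $(0,0,1)$ with weights $1-2\theta$, $\theta$ and $\theta$. For $0<\theta<1/2$, equation \eqref{eq:far} gives $A_1-\psi_1=c/4$. At $\theta=0$ the response is zero with probability one, so $A_1=\psi_1=0$. Both rules are continuous, and hence $c=0$.

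We now have $A=\psi$ whenever $Z\in\cp$. To any other binary problem, add one row at each level $M=0,\dots,d$ and let the weights of the new rows tend to zero. Continuity gives $A=\psi$ for that problem too.
\end{proof}

\subsection{Every Axiom Is Needed}\label{sec:indep}

Consider six equally weighted rows in which $D_1$ and $D_2$ are independent, with $\Pr(D_1=1)=1/2$ and $\Pr(D_2=1)=2/3$. Let $y=1\{M=0\}$. Then $\phi_1=1/3$, while
\begin{align}\label{eq:example}
\psi_1=\int_0^1\frac{\rd w}{(1+w)^2(1+2w)}=2\log\frac32-\frac12\approx0.311.
\end{align}
This number is irrational, which has the following consequence.

\begin{corollary}\label{cor:rational}
No rule that returns rational values on rational tables satisfies the axioms of Theorem~\ref{thm:binary}. In particular, no finite combination of cohort means with rational coefficients does so.
\end{corollary}

We can now verify Table~\ref{tab:axioms}. In each case the four checked axioms follow directly from the definition of the rule.
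\begin{itemize}
\item The \emph{zero} rule $A=0$ is not efficient.
\item Let $c_j(s)=\cov_s(y,D_j)$ and $c(s)=\cov_s(y,M)$. The \emph{quadratic} rule is $\psi_j+c_j(0)c(1)-c_j(1)c(0)$. The added term is quadratic in $y$. It is nonzero in the example above, where $c_1(s)/c_2(s)$ is strictly monotone. So additivity fails.
\item The \emph{proportional} rule is $\e\bigl((y_0-y)(D_j/M)1\{M>0\}\bigr)$, where $y_0=\e(y\mid M=0)$. By Corollary~\ref{cor:rational} it must fail the remaining axiom, dummy.
\item The \emph{farthest} rule is $\psi_j+\cov(y,D_j\mid M=m)$, where $m$ is the largest value that $M$ takes with positive probability. It is discontinuous on the three-row table used to find $c$.
\item CS fails counting, again by Corollary~\ref{cor:rational}.
\end{itemize}

\begin{remark}\label{rem:gap}
Repeat each variable of the six-row example $k$ times. The total that CS gives to the copies of variable 1 is still $1/3$, since either block is equally likely to appear first in a random order. By Lemma~\ref{lem:exist}, the IGCS total is still \eqref{eq:example}. Here $d/\log n\to\infty$, and every row other than the target is dissimilar in at least half of the variables. So the conditions in Section 4 of \citet{hama} do not make $\sum_j|\psi_j-\phi_j|$ tend to zero. Theorem~\ref{thm:binary} supports IGCS whether or not it is close to CS.
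\end{remark}

\section{Real-Valued Dissimilarities}\label{sec:graded}

We now allow any dissimilarities in $[0,\infty)$. A \emph{merging operation} is a map $\oplus:[0,\infty)^2\to[0,\infty)$ that is continuous, commutative, associative and nondecreasing in each argument, with $a\oplus0=a$. Examples include $a+b$, the Euclidean combination $(a^2+b^2)^{1/2}$, and $\max(a,b)$. The last one is implicit in CS, where an observation is dissimilar on a group of variables if it is dissimilar on any of them.

We use Acz\'el's theorem in the following form \citep{aczel,craigen}. If an operation $\oplus$ on a nondegenerate real interval is continuous, associative and strictly increasing in each argument, then $\tau(a\oplus b)=\tau(a)+\tau(b)$ for some continuous, strictly monotone real function $\tau$.

\begin{theorem}\label{thm:graded}
For a merging operation $\oplus$, the following are equivalent.
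\begin{enumerate}
\item[(i)] Some rule on all problems satisfies efficiency, additivity, dummy, continuity and grouping.
\item[(ii)] $a\oplus a>a$ for all $a>0$.
\item[(iii)] There is an increasing homeomorphism $\tau$ of $[0,\infty)$ with $\tau(a\oplus b)=\tau(a)+\tau(b)$.
\end{enumerate}
When they hold, the rule is unique. It is $\psi$ applied to the dissimilarities $\tau(D_1),\dots,\tau(D_d)$, and on binary problems it is IGCS.
\end{theorem}
\begin{proof}
Assume (i). We always have $a\oplus a\ge a$. Suppose that equality holds for some $a>0$. Take two equally weighted rows, one with $y=1$ and $\bsD=\bszero$ and one with $y=0$ and $\bsD=(a,a,a)$. Symmetry and efficiency give $A_1=1/6$. Merging the last two variables changes the second row to $(a,a)$ and gives $A_1=1/4$. This contradicts grouping, so (ii) holds.

Assume (ii), and suppose that $a\oplus c=b\oplus c=v$ with $a<b$. Since $a\oplus0<b\le a\oplus b$, there is an $\epsilon>0$ with $b=a\oplus\epsilon$. Then $v\oplus\epsilon=v$. Let $\epsilon_k$ be the result of merging $k$ copies of $\epsilon$. This sequence is nondecreasing, and $\epsilon_k\le v\oplus\epsilon_k=v$. Its limit $\epsilon_\infty>0$ satisfies $\epsilon_\infty\oplus\epsilon_\infty=\lim_k\epsilon_{2k}=\epsilon_\infty$, contrary to (ii). So $\oplus$ is strictly increasing, and Acz\'el's theorem provides $\tau$, which we may take to be increasing. We have $\tau(0)=0$. The range of $\tau$ is a nondegenerate interval closed under addition, so it is $[0,\infty)$. This proves (iii).

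Assume (iii). Lemma~\ref{lem:exist} shows that $\psi(y,\tau(\bsD))$ satisfies the axioms, which gives (i). By scale invariance, this rule is IGCS on binary problems.

For uniqueness we may relabel dissimilarities by $\tau$ and so assume that $\oplus=+$. Let $A$ satisfy the axioms and fix $\eta>0$. The rule $(y,\bsD)\mapsto A(y,\eta\bsD)$ on binary problems satisfies Axioms 1--4 and counting. By Theorem~\ref{thm:binary} and scale invariance, $A=\psi$ on problems with entries in $\{0,\eta\}$.

Next suppose that all entries lie in $\{0,\eta,\dots,N\eta\}$. Split variable $j$ into the $N$ variables $\eta1\{D_j\ge\ell\eta\}$ for $\ell\in[N]$. By grouping and efficiency, a merged variable receives the sum of the values of its parts. That is true of both $A$ and $\psi$, so they agree here too. For a general problem, round every $D_{ij}$ up to a multiple of $\eta$. Rounding preserves the set of exact matches. Letting $\eta\to0$ gives $A=\psi$ by continuity.
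\end{proof}

\begin{remark}
The theorem shows that no rule at all satisfies the axioms when $\oplus=\max$. Euclidean merging of the distances $|x_{ij}-x_{tj}|$ has $\tau(a)=a^2$. The only rule for it uses Gaussian weights $\exp(-s\Vert\bsx_i-\bsx_t\Vert^2)$, integrated over all $s$.
\end{remark}

\begin{remark}
The general rule is as cheap as IGCS. Equation \eqref{eq:psi} can be written $\psi_j=\sum_i\gamma_iD_{ij}$, where
$$
\gamma_i=\int_0^\infty\frac{p_ie^{-sM_i}}{\sum_kp_ke^{-sM_k}}\bigl(\e_s(y)-y_i\bigr)\rd s
$$
does not depend on $j$. A quadrature rule with $R$ nodes therefore costs $O(nd+nR)$ for all $d$ variables together.
\end{remark}

\section{The Rule on Populations}\label{sec:pop}

For a distribution $P$ of $(y,\bsD)$ that need not be finitely supported, we define $\psi(P)$ by \eqref{eq:psi} whenever the integral converges absolutely. We first evaluate it in two cases and then show that the rule of Theorem~\ref{thm:graded} estimates it.

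\subsection{Two Special Cases}

\begin{proposition}\label{prop:special}
(a) If the $D_j$ are independent Bernoulli variables with a common mean $q\in(0,1)$, then $\psi=\phi$ for every bounded response.

(b) Let $\bsx\sim\mathcal N(\bsx_b,\sigma^2I)$, $D_j=(x_j-x_{tj})^2$ and $y=f(\bsx)$, where $f$ has bounded continuous derivatives of orders one and two. Then
$$
\psi_j(P)=\int_0^1\e\Bigl((x_{tj}-x_{bj})\,\partial_jf(X_\alpha)-\frac{\sigma^2}2\,\partial_j^2f(X_\alpha)\Bigr)\rd\alpha,
$$
where $X_\alpha\sim\mathcal N\bigl(\bsx_b+\alpha(\bsx_t-\bsx_b),(1-\alpha)\sigma^2I\bigr)$. As $\sigma\to0$, this tends to the IG value of $f$ with baseline $\bsx_b$.
\end{proposition}
\begin{proof}
Reweight by $\exp(-\sum_js_jD_j)$. On the diagonal $s_1=\dots=s_d=s$, the derivative of the weighted mean of $y$ with respect to $s_j$ is $-\cov_s(y,D_j)$. So $\psi$ is the integrated gradient of that mean along the diagonal. It is unchanged if every $s_j$ is replaced by $\alpha_j=\alpha(s_j)$ for one smooth increasing function $\alpha$. In both cases the coordinates remain independent after reweighting.

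In (a), the new distribution of $D_j$ is a mixture of a point mass at zero and the original distribution. The point mass has weight $\alpha_j=1-e^{-s_j}/(1-q+qe^{-s_j})$. The weighted mean is then the multilinear extension of the CS game, whose diagonal integrated gradient is the Shapley value \citep{owen}.

In (b), let $\alpha_j=2s_j\sigma^2/(1+2s_j\sigma^2)$. The new distribution of $x_j$ is normal with mean $x_{bj}+\alpha_j(x_{tj}-x_{bj})$ and variance $(1-\alpha_j)\sigma^2$. Differentiating in $\alpha_j$ by the heat equation gives the formula, and dominated convergence gives the limit.
\end{proof}

\subsection{Estimation Without a Threshold}

With continuous variables, CS needs a threshold. If similarity means equality, then every nonempty set of variables isolates the target and all variables get the same value \citep{many}. The rule \eqref{eq:psi} does not degenerate in this way.

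Fix the target's response $y_t$, along with $\beta>0$, $\kappa>0$ and $K\ge1$. Write $V(\rho)=\Pr(M\le\rho)$. Let $\cc_d$ be the class of distributions of $(y,\bsD)$ on $\real\times[0,\infty)^d$ such that
\begin{align}\label{eq:class}
M\le1,\qquad |y-y_t|\le M^\beta,\qquad V(\ell\rho)\le K\ell^\kappa V(\rho)\quad\text{for all }\rho>0,\ \ell\ge1.
\end{align}
The first two conditions hold almost surely, and other constants in them can be absorbed by rescaling $\bsD$ and $y$. The second is suited to predictions $y=f(\bsx)$. It excludes noise that persists at the target. The third is a doubling condition of the kind used by \citet{kpotufe} for nearest neighbor regression. For example, take a Lipschitz $f$, squared differences, and data uniform on a compact smooth $k$-dimensional manifold containing $\bsx_t$. Then $\beta=1/2$ and $\kappa=k/2$.

Let $\hat\psi$ be the rule $\psi$ applied to an equally weighted table made of the target $(y_t,\bszero)$ and $n$ independent draws from $P$. It does not use $\beta$, $\kappa$ or $K$. Below, $\Vert\cdot\Vert$ is the Euclidean norm, and $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\beta$, $\kappa$ and $K$.

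\begin{theorem}\label{thm:rate}
For $P\in\cc_d$, the vector $\psi(P)$ exists and its components sum to $y_t-\e(y)$. For $n\ge2$,
\begin{align}\label{eq:rate}
\e\Vert\hat\psi-\psi(P)\Vert\lesssim\int_0^1\frac{\rho^{\beta-1}\rd\rho}{\sqrt{\max(1,nV(\rho))}}
\lesssim\begin{cases}n^{-1/2},&\kappa<2\beta,\\ n^{-1/2}\log n,&\kappa=2\beta,\\ n^{-\beta/\kappa},&\kappa>2\beta.\end{cases}
\end{align}
If $d\ge2$, then every estimator $T$ based on the same table has
\begin{align}\label{eq:lower}
\sup_{P\in\cc_d}\e\Vert T-\psi(P)\Vert\gtrsim\max(n^{-1/2},n^{-\beta/\kappa}).
\end{align}
\end{theorem}
\begin{proof}
We may take $y_t=0$. Fix $s\ge0$ and put $\rho=1/(1+s)$, $V=V(\rho)$ and $\lambda=nV$. Taking $\ell=1/\rho$ in \eqref{eq:class} shows that $V\ge\rho^\kappa/K$. We have $\e(e^{-sM})\ge V/e$. Since $M\le1$, we also have $e^{-sM}\le e^{1-M/\rho}$. For each of the finitely many exponents $a\ge0$ used below,
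\begin{align}\label{eq:moment}
\e(M^ae^{-sM})\le\sum_{\ell=1}^\infty(\ell\rho)^ae^{2-\ell}V(\ell\rho)\lesssim\rho^aV,
\end{align}
and so $\e_s(M^a)\lesssim\rho^a$. Because $\Vert\bsD\Vert\le M$, Jensen's inequality gives
\begin{align}\label{eq:covbound}
\Vert\cov_s(y,\bsD)\Vert\le\e_s(M^{1+\beta})+\e_s(M^\beta)\e_s(M)\le2\e_s(M^{1+\beta}).
\end{align}
The right side is $\lesssim(1+s)^{-1-\beta}$, so $\psi(P)$ exists. Its components sum to $-\e(y)$ because $|\e_s(y)|\lesssim\rho^\beta\to0$.

Let hats denote quantities computed from the table. We claim that
\begin{align}\label{eq:claim}
\e\Vert\widehat\cov_s(y,\bsD)-\cov_s(y,\bsD)\Vert\lesssim\rho^{1+\beta}\min(1,\lambda^{-1/2}).
\end{align}
Suppose first that $\lambda<1$. The bound \eqref{eq:covbound} also holds for the table. The target has weight $e^0=1$, so the weights there sum to at least one. Hence $\Vert\widehat\cov_s(y,\bsD)\Vert\le2\sum_{i=1}^nM_i^{1+\beta}e^{-sM_i}$. By \eqref{eq:moment} this has mean $\lesssim\lambda\rho^{1+\beta}$, and \eqref{eq:claim} follows.

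Now suppose that $\lambda\ge1$. Let $X$ be one of $y$, $\bsD$ and $y\bsD$, so that $\Vert X\Vert\le M^a$ with $a=\beta$, $1$ and $1+\beta$ respectively. Put $\mu=\e_s(X)$, for which $\Vert\mu\Vert\lesssim\rho^a$. Since $X$ vanishes at the target,
$$
\hat\e_s(X)-\mu=\frac{\sum_{i=1}^n\xi_i-\mu}{1+\sum_{i=1}^ne^{-sM_i}},\qquad \xi_i=(X_i-\mu)e^{-sM_i}.
$$
The $\xi_i$ are independent with mean zero, and \eqref{eq:moment} gives $\e\Vert\xi_i\Vert^k\lesssim\rho^{ka}V$ for $k=2,4$. Expanding the fourth power gives
$$
\e\Bigl\Vert\sum_i\xi_i\Bigr\Vert^4\le n\,\e\Vert\xi_1\Vert^4+3n^2(\e\Vert\xi_1\Vert^2)^2\lesssim\rho^{4a}\lambda^2.
$$
The denominator is at least $(1+N)/e$, where $N=\#\{i\in[n]:M_i\le\rho\}$ is binomial with parameters $n$ and $V$. Also
$$
\e\bigl((1+N)^{-4}\bigr)\le24\,\e\Bigl(\frac{N!}{(N+4)!}\Bigr)\le\frac{24\,n!}{(n+4)!\,V^4}\le\frac{24}{\lambda^4}.
$$
By the Cauchy--Schwarz inequality, $\e\Vert\hat\e_s(X)-\mu\Vert^2\lesssim\rho^{2a}/\lambda$. We apply this to the three means in $\cov_s(y,\bsD)=\e_s(y\bsD)-\e_s(y)\e_s(\bsD)$, using Cauchy--Schwarz again for the product. That proves \eqref{eq:claim}.

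Integrating \eqref{eq:claim} over $s$, with $|\mathrm{d}s|=\rho^{-2}|\mathrm{d}\rho|$, gives the first bound in \eqref{eq:rate}. The second follows from $V(\rho)\ge\rho^\kappa/K$ on splitting the integral at $\rho=n^{-1/\kappa}$. The lower bound \eqref{eq:lower} is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
In the manifold example with $k\ge3$, the rate is $n^{-1/k}$. The number of recorded variables does not enter the exponent. The rate is slow when the intrinsic dimension is large, and \eqref{eq:lower} shows that no estimator of $\psi(P)$ avoids this over $\cc_d$.
\end{remark}

\section{Conclusion}\label{sec:conc}

IGCS can be justified without reference to how well it approximates CS. On binary problems it is the only symmetric rule that satisfies efficiency, additivity, dummy, continuity and counting. With grouping in place of counting, the same axioms determine which merging operations are possible and give one rule for each of them. That rule has no threshold. Under the conditions \eqref{eq:class} it converges at the minimax rate, up to a logarithm when $\kappa=2\beta$.

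The axioms leave two matters to the user. One is the dissimilarity for each variable: a common unit cancels, but relative units do not. The other is whether to accept the fifth axiom. It treats mismatches in the other variables as interchangeable, whereas CS takes account of which variables they occur in. Of the five axioms on binary problems, it is the only one on which the two methods differ.

\appendix
\section{Proof of the Lower Bound}\label{app:lower}

We prove \eqref{eq:lower} by Le Cam's two-point method \citep[Chapter 2]{tsybakov}. Suppose that $P_0,P_1\in\cc_d$ and that their $n$-fold products are within total variation distance $1/2$. Then every estimator has expected error at least $|\psi_1(P_0)-\psi_1(P_1)|/4$ under one of them.

Take $y_t=0$. Let $\Pr(M\le\rho)=\rho^\kappa$ for $0\le\rho\le1$, and let $\varepsilon=\pm1$ be an independent fair sign. Put $(D_1,D_2)=(M,0)$ if $\varepsilon=1$ and $(0,M)$ otherwise, with all other $D_j=0$. Let $y=\varepsilon WM^\beta$, where $|W|\le1$ and $(M,W)$ is independent of $\varepsilon$. Every such distribution is in $\cc_d$. It has $\e_s(y)=0$, so
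$$
\psi_1(P)=-\frac12\int_0^\infty\e_s(WM^{1+\beta})\rd s.
$$

For the first pair, let $W=\pm1$ be independent of $M$, with mean $0$ under $P_0$ and mean $\theta=1/(2\sqrt n)$ under $P_1$. The $\chi^2$ divergence between the products is $(1+\theta^2)^n-1<1$, so their total variation distance is at most $1/2$. Here $\psi_1(P_0)=0$ and $|\psi_1(P_1)|\gtrsim\theta$. This gives the bound $n^{-1/2}$.

For the second pair, let $\rho=(2n)^{-1/\kappa}$. Take $W=0$ under $P_0$ and $W=1\{M\le\rho\}$ under $P_1$. The two samples can be coupled to agree unless some $M_i\le\rho$, and that has probability at most $1/2$. Again $\psi_1(P_0)=0$. For $1/\rho\le s\le2/\rho$,
$$
\e(e^{-sM})\le\Gamma(\kappa+1)\rho^\kappa\quad\text{and}\quad
\e\bigl(M^{1+\beta}e^{-sM}1\{M\le\rho\}\bigr)\ge\frac{e^{-2}\kappa\,\rho^{1+\beta+\kappa}}{1+\beta+\kappa}.
$$
The integrand for $P_1$ is nonnegative for all $s$, so integrating over this range alone gives $|\psi_1(P_1)|\gtrsim\rho^\beta$. This gives the bound $n^{-\beta/\kappa}$ and completes the proof of Theorem~\ref{thm:rate}.

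\end{document}
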